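# Limits on Estimating Joint Potential Outcome Distributions from a Single Study under Proportional Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

The proportion of people who benefit from a treatment depends on the joint distribution of potential outcomes. Shahn and Madigan (2025) identify this distribution for categorical outcomes from the strata of one study. A continuous covariate supplies arbitrarily many strata, so their approach appears to accommodate arbitrarily fine outcomes. We determine what this costs in a randomized trial whose untreated outcome follows a proportional odds model with a bounded linear predictor, leaving the transition law to the treated outcome unrestricted.

With $k$ ordered categories, and category and transition probabilities no smaller than a power of $1/k$, every regular estimator of the proportion benefiting has asymptotic variance at least $\rho^{-2k}$ up to powers of $k$, whatever the strata. The constant $\rho<1$ is explicit, and least squares attains the bound for the best strata and cutpoints. For continuous outcomes with a positive continuous joint density and regular tails, every valid $1-\delta$ confidence interval has expected length at least $(1-\delta-o(1))\Lambda/\log n$. The constant $\Lambda$ is explicit, and it is attained when a covariate with a regular density enters the model linearly. In that case, allowing a violation of size $\gamma$ in the identifying assumption gives an identified set of width asymptotic to $\Lambda/\{2\log(1/\gamma)\}$.

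## 1 Introduction

Randomization reveals the distribution of each potential outcome, but not how the two are paired within individuals. Quantities such as the proportion benefiting, $\mathbb P(Y(1)>Y(0))$, can therefore usually only be bounded (Fan and Park, 2010; Lu et al., 2018), unless one specifies a copula (He and Li, 2026) or restricts the support (Koch and Imai, 2026). Wu and Mao (2025) found another route. If the law of $Y(1)$ given $Y(0)$ is shared by several trials, a rank condition identifies the joint distribution. An outcome with $k$ categories requires at least $k$ trials.

Shahn and Madigan (2025) observed that levels of a baseline covariate $S$ can take the place of the trials. This seems to remove the restriction on $k$, since the analyst can cut a continuous covariate as finely as the outcome requires. Their simulation with a binary outcome was imprecise even with 10,000 observations, however, and they asked how typical this is. They also asked how $S$ should be selected and discretized, and suggested that the method could be widely useful if it tolerates small violations of its assumptions. Wu and Wang (2026) describe the extension to continuous outcomes as an ongoing research direction.

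Here, we address these questions under the proportional odds model (McCullagh, 1980), the standard ordinal extension of the logistic model in that simulation. Identification is easy in this model, but the required sample size grows exponentially in $k$, and for continuous outcomes precision improves only logarithmically in $n$. We find the exact base of the exponential and the exact constant in front of the logarithm. The lower bounds hold even if the law of $(S,Y(0))$ is known.

Severe ill-posedness will not surprise readers who know deconvolution (Fan, 1991). Exponents given by elliptic integrals also occur in the spectra of truncated convolution operators (Widom, 1964; Gaillac and Gautier, 2021) and of Cauchy matrices (Beckermann and Townsend, 2017). Our target, though, is a discontinuous functional of a transition law restricted only by nonnegativity, and the constant $\Lambda$ comes from this restriction. To our knowledge, no earlier work gives the optimal dependence on $k$, or the optimal interval length, for this identification strategy. We use three existing tools: conformal covariance of the boundary Poisson kernel (Lawler, 2005), the extremal polynomials of Vaaler (1985), and the testing approach to interval length (Pratt, 1961; Low, 1997).

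Section 2 gives the assumptions, and Section 3 derives an inversion formula. Section 4 contains the main results. We consider covariates in Section 5 and sensitivity analysis in Section 6. Section 7 gives an explicit example with four categories.

## 2 Notation, Setup, and Assumptions

We observe $n$ independent copies of $(A,Y,S)$, where $Y=Y(A)$. Treatment $A$ is a fair coin flip, independent of the potential outcomes and all baseline covariates. The variable $S$ may be discrete, continuous or multivariate. Larger outcomes are better, and the estimand is
$$\psi=\mathbb P(Y(1)>Y(0)).$$
Let $F(t)=1/(1+e^{-t})$ and $\ell=F'$.

**Assumption 1 (S-conditional independence).** $S\perp\!\!\!\perp Y(1)\mid Y(0)$.

**Assumption 2 (Proportional odds).** $\mathbb P(Y(0)\le y\mid S)=F\{\alpha(y)-\eta(S)\}$, where $\eta(S)$ takes values in $J=[-L/2,L/2]$ for some $0<L<\infty$.

Assumption 1 is the key assumption of Shahn and Madigan. In Assumption 2, $e^L$ bounds the odds ratio between any two strata. For an ordinal outcome in $\{1,\dots,k\}$, the cutpoints $\alpha(1)<\dots<\alpha(k-1)$ are finite and $\alpha(k)=\infty$. For a continuous outcome, $\alpha$ is an increasing homeomorphism of $\mathbb R$.

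Our constants depend on $L$ through
$$H=\int_0^\pi\frac{dy}{\sqrt{\cos y+\cosh(L/2)}},\qquad W=\int_{-\infty}^\infty\frac{dt}{\sqrt{\cosh t+\cosh(L/2)}},\qquad h=\frac{\pi H}{W},\qquad \rho=e^{-h}.$$
Equivalently, $\rho^2$ is the elliptic nome of the modulus $\tanh(L/4)$. For small $L$, $\rho\approx L/16$.

Let $\mathcal M_0$ be the set of laws that satisfy Assumption 1 and give $(S,Y(0))$ its true distribution. We call an interval $I_n$ *honest at level* $1-\delta$ if it covers $\psi$ with probability at least $1-\delta$ under every law in $\mathcal M_0$. Requiring coverage over a larger model only strengthens this requirement.

## 3 Identification

The problem is simplest on the scale
$$\omega(t)=\frac\pi W\int_{-\infty}^t\frac{ds}{\sqrt{\cosh s+\cosh(L/2)}},$$
which maps $\mathbb R$ onto $(0,\pi)$. If $T$ is logistic with location $\eta$, then $\omega(T)$ has the density $q_\eta$ given by $q_\eta(\omega(t))=\ell(t-\eta)/\omega'(t)$. Both $\omega'(t)$ and $\sin\omega(t)$ have exact order $e^{-|t|/2}$. Hence
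$$q_\eta(x)\asymp\sin x\quad\text{uniformly in }\eta\in J.\tag{1}$$

**Lemma 1.** *There is an increasing bijection $\xi:J\to[0,\pi]$ such that, for every integer $j\ge1$,*
$$\sin jx=\frac{\sinh jh}{\pi j}\int_Jq_\eta(x)\sin\{j\xi(\eta)\}\,d\eta,\qquad 0<x<\pi,\tag{2}$$
$$\left|\int_0^\pi q_\eta(x)\sin jx\,dx\right|\le j^2\rho^{j-1},\qquad\eta\in J.\tag{3}$$

*Proof.* See Appendix. ∎

Equation (2) identifies the joint distribution of a continuous outcome whenever $\eta(S)$ has a positive density on $J$. The control arm gives $\alpha$ and $\eta$. Put $X_0=\omega\{\alpha(Y(0))\}$. Under Assumption 1, the treated arm gives $\int q_\eta(x)\mathbb P(Y(1)\in B\mid X_0=x)\,dx$ for almost every $\eta$, and (2) recovers every sine coefficient of this conditional probability. Inequality (3) shows that the $j$th coefficient is damped geometrically in every stratum.

For an ordinal outcome, any $k$ strata with distinct values of $\eta$ satisfy the rank condition. Indeed, for $z\in\mathbb R^k$,
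$$\phi_z(\eta):=\sum_jz_j\,\mathbb P(Y(0)=j\mid\eta)=z_k+\sum_{j<k}(z_j-z_{j+1})F\{\alpha(j)-\eta\}$$
is a rational function of $e^\eta$ with distinct poles and numerator of degree at most $k-1$. It can vanish at $k$ points only if $z=0$.

## 4 Estimation

### 4.1 Ordinal Outcomes

Write $p_j=\mathbb P(Y(0)=j)$ and $\theta_{jy}=\mathbb P(Y(1)=y\mid Y(0)=j)$, with minima $p_{\min}$ and $\theta_{\min}$. Define
$$\varepsilon_k=\frac4\pi\sum_{j\ge k}j^2\rho^{j-1},$$
which has order $k^2\rho^k$. The least squares estimator of Wu and Mao, adopted by Shahn and Madigan, regresses treated outcome frequencies on control outcome frequencies across strata.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the outcome has $k\ge2$ categories.*

*(a) Suppose $\theta_{\min}>0$. For any distribution of $S$ and any cutpoints, every regular estimator of $\psi$ has asymptotic variance at least*
$$\theta_{\min}(p_{\min}-\varepsilon_k)_+^2/\varepsilon_k^2.$$
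*Every regular estimator of $\theta$ has an entry with asymptotic variance at least $\theta_{\min}/\varepsilon_k^2$. For every $n$, every interval honest at level $1-\delta$ satisfies*
$$\mathbb E|I_n|\ge(1-\delta)^2(p_{\min}-\varepsilon_k)_+\min\left\{\theta_{\min},\ \frac1{\varepsilon_k}\sqrt{\frac{2\theta_{\min}}n}\right\}.$$

*(b) There are constants $c,C>0$, depending only on $L$, with the following property. For each $k$ there are cutpoints and $k$ equally likely strata, with $p_{\min}\ge c/k^2$, such that for every $\theta$ the least squares estimators of each $\theta_{jy}$ and of $\psi$ have asymptotic variance at most $Ck^2\rho^{-2k}$.*

*Proof.* See Appendix. ∎

Thus, when $p_{\min}$ and $\theta_{\min}$ are at least a power of $1/k$, the best possible variance is $\rho^{-2k}$ up to powers of $k$. Neither more strata nor a better estimator can improve the base.

| Largest odds ratio $e^L$ | 2 | $e^{0.9}\approx2.46$ | 10 | 100 |
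|---|---|---|---|---|
| Variance factor per category, $\rho^{-2}$ | 535 | 319 | 51 | 14.5 |

The value $L=0.9$ is the spread across the strata in the simulation of Shahn and Madigan, at a fixed value of their adjustment covariate.

### 4.2 Continuous Outcomes

Let $T_a=\alpha(Y(a))$. The next two assumptions concern only the true law $P$, at which we evaluate length. The analyst does not use them.

**Assumption 3.** $(T_0,T_1)$ has a continuous density $f$ such that, for some $C$,
$$C^{-1}e^{-C(|t|+|t'|)}\le f(t,t')\le Ce^{-(|t|+|t'|)/2}.$$

**Assumption 4.** $S\in[-1/2,1/2]$ has a density $\nu$ of bounded variation that is bounded away from zero, and $\eta(S)=LS$.

Assumption 3 holds, for example, if $T_1-T_0$ is a constant plus an independent standard logistic error. Assumption 4 says that every degree of stratification is available. Define
$$\Lambda=4\pi H\int_{-\infty}^\infty f(t,t)\sqrt{\cosh t+\cosh(L/2)}\;dt.$$

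For the upper bound we use a larger model $\mathcal M$. It contains all laws that satisfy Assumption 1, have $S\in[-1/2,1/2]$, and obey $\mathbb P(Y(0)\le y\mid S)=F\{\alpha(y)-\beta S\}$ for some $\beta\in\mathbb R$ and some increasing homeomorphism $\alpha$. The slope, the transformation, the law of $S$ and the transition law are all unknown. Let
$$d(P,P')=\sup_{a,s,y}\big|P(A=a,S\le s,Y\le y)-P'(A=a,S\le s,Y\le y)\big|,$$
and let $P_n$ be the empirical distribution. Let $\hat I_n$ be the convex hull of
$$\{\psi(P'):P'\in\mathcal M,\ d(P',P_n)\le n^{-1/2}\log n\}.$$
This projection is a standard construction; see, for example, Ignatiadis and Wager (2022).

**Theorem 2.** *Suppose the outcome is continuous and $P$ satisfies Assumptions 1–3.*

*(a) For any distribution of $S$, every sequence of intervals honest at level $1-\delta$ satisfies*
$$\liminf_{n\to\infty}\ (\log n)\,\mathbb E_P|I_n|\ge(1-\delta)\Lambda.$$

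*(b) The coverage of $\hat I_n$ tends to one uniformly over $\mathcal M$. If $P$ also satisfies Assumption 4, then*
$$\lim_{n\to\infty}\ (\log n)\,\mathbb E_P|\hat I_n|=\Lambda.$$

*Proof.* See Appendix. ∎

The factor $1-\delta$ is also exact, since one may discard $\hat I_n$ with probability just below $\delta$. The lower bound applies at every law satisfying the assumptions, and so is not merely a worst case. Halving the optimal length asymptotically requires squaring the sample size.

A stronger covariate does not remove the problem. Since $H\ge\pi/\sqrt{1+\cosh(L/2)}$, we have $\Lambda\ge4\pi^2\int f(t,t)\,dt$ for every $L$. This integral is the density at zero of the individual effect $T_1-T_0$.

## 5 Introduction of Covariates

An analyst with a full covariate vector $V$ may construct $S$ and an adjustment set $V_S$ from it, perhaps adaptively. Suppose Assumptions 1 and 2 hold with $V$ in place of $S$. Then every candidate $S$ is conditionally independent of $Y(1)$ given $Y(0)$, with or without adjustment for any $V_S$. This is also true under all the alternatives used to prove Theorems 1(a) and 2(a). Applying those results with $S=V$ shows that no selection, discretization or ensemble procedure beats them, even when every candidate is valid.

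Now suppose that we observe $(A,Y,S,V_S)$ and that Assumptions 1 and 2 hold within levels of $V_S$. Allow the cutpoints and $\theta$ to depend arbitrarily on the level. The bounds for $\psi$ in Theorem 1(a) still hold, with $p_{\min}$ and $\theta_{\min}$ now infima over levels. To see this, choose the perturbation in the proof measurably within each level, then average its information and its effect on $\psi$. Here $L$ is the spread of the linear predictor that remains after adjustment.

## 6 Sensitivity Analysis

Following Shahn and Madigan, we measure a violation of Assumption 1 on the difference scale. Let $\Psi_\gamma$ be the set of values $\psi(P')$, where $P'$ ranges over randomized trials that have the same observed distribution as $P$ and satisfy
$$\sup_B\big|P'(Y(1)\in B\mid Y(0),S)-P'(Y(1)\in B\mid Y(0))\big|\le\gamma\quad\text{almost surely}.$$
Its width is the uncertainty that remains with unlimited data.

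**Theorem 3.** *Suppose $P$ satisfies Assumptions 1 and 2.*

*(a) For an ordinal outcome, $\operatorname{diam}\Psi_\gamma\ge p_{\min}(1-\varepsilon_k)_+\min\{\theta_{\min},\gamma/\varepsilon_k\}$.*

*(b) For a continuous outcome satisfying Assumption 3,*
$$\liminf_{\gamma\to0}\ \log(1/\gamma)\operatorname{diam}\Psi_\gamma\ge\Lambda/2.$$
*If Assumption 4 also holds, the limit exists and equals $\Lambda/2$.*

*Proof.* See Appendix. ∎

Small violations are therefore amplified exponentially in $k$, until the transition probabilities reach the boundary. For continuous outcomes, the width is not bounded by any positive power of $\gamma$.

## 7 Numerical Example

Take four equally likely strata with $\eta\in\{\pm0.15,\pm0.45\}$, matching the stratum effects in the simulation of Shahn and Madigan. Let the outcome have four categories, with cutpoints $(-\log3,0,\log3)$. Then $p_1=p_4\approx0.2552$ and $p_2=p_3\approx0.2448$, and the rank condition holds.

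Put $t=\tanh(\eta/2)$, $t_*=\tanh(0.225)$ and $b=1/3-t_*^2/4\approx0.3211$. For $z=(-b,1,-1,b)$, direct calculation gives
$$\phi_z(\eta)=\frac{t^3-\frac34t_*^2t}{4-t^2},\qquad|\phi_z(\eta)|\le\frac{t_*^3}{4(4-t_*^2)}<0.000686.$$
Consider the two transition matrices
$$\theta^\pm_{jy}=\tfrac14\{1\pm(-1)^{y+1}z_j\}.$$
Their proportions benefiting are $3/8\pm(bp_1+p_3)/4$, or **45.7% and 29.3%**. Their control arms are identical, and their treated arms have probabilities $\frac14\{1\pm(-1)^{y+1}\phi_z(\eta)\}$.

The Kullback–Leibler divergence per observation is below $4.71\times10^{-7}$. By Pinsker's inequality, the two experiments are within $0.05$ in total variation at $n=10{,}000$, and within $0.5$ at $n=10^6$.

At the midpoint of the two matrices, the information bound along the segment joining them exceeds $28{,}000$. An asymptotic standard error of $0.01$ for $\psi$ thus requires more than 280 million participants. A marginal risk difference needs at most 10,000.

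## 8 Discussion and Future Work

We have shown that, under proportional odds, the freedom to construct strata solves the identification problem for fine outcomes but leaves a severe estimation problem. Our results do not argue against the method for binary outcomes, its main application so far. They do suggest caution with even four categories when the strata differ only moderately.

The exponential lower bound is not special to the logistic link. Suppose the vector of category probabilities extends analytically in $\eta$ to a fixed complex neighborhood of $J$, with $\ell^1$ norm bounded independently of $k$. This holds for the probit link. In the proof of Theorem 1(a), choose $z$ to annihilate the first $k-1$ Chebyshev coefficients of $\phi_z$. The same bounds follow with $\varepsilon_k=C\rho_0^k$ for some $\rho_0<1$.

Several questions remain. We have exact constants only for the logistic link and a bounded linear predictor. The limits in Theorems 2 and 3 may be approached slowly, and we have not studied how to compute $\hat I_n$. Finally, a parametric model for the transition law could exclude our alternatives. It would be useful to know which weaker and scientifically credible restrictions restore a polynomial rate.

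## References

Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26.

Gaillac, C. and Gautier, E. (2021). Estimates for the SVD of the truncated Fourier transform on $L^2(\cosh(b|\cdot|))$ and stable analytic continuation. arXiv:1905.11338.

Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280.

He, P. and Li, F. (2026). Causal inference with ordinal outcomes: copula-based identification, estimation and sensitivity analysis. arXiv:2605.11415.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.

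Koch, B. and Imai, K. (2026). A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900.

Lawler, G. F. (2005). *Conformally Invariant Processes in the Plane.* AMS.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Lu, J., Ding, P. and Dasgupta, T. (2018). Treatment effects on ordinal outcomes: causal estimands and sharp bounds. *J. Educ. Behav. Stat.* 43.

McCullagh, P. (1980). Regression models for ordinal data. *J. R. Stat. Soc. B* 42.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56.

Shahn, Z. and Madigan, D. (2025). Identification and estimation of joint potential outcome distributions from a single study. arXiv:2509.20506.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12.

Widom, H. (1964). Asymptotic behavior of the eigenvalues of certain integral equations II. *Arch. Ration. Mech. Anal.* 17.

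Wu, P. and Mao, X. (2025). The promises of multiple experiments: identifying joint distribution of potential outcomes. arXiv:2504.20470.

Wu, P. and Wang, L. (2026). A distributional perspective on Pearl's causal hierarchy: from marginal to joint and individualized potential outcomes. arXiv:2601.20405.

## Appendix

### Proof of Lemma 1

In the variable $w=e^t$, the function $\omega$ is a multiple of $\int_0^w\{s(s+e^{L/2})(s+e^{-L/2})\}^{-1/2}ds$. By the Schwarz–Christoffel formula, $\omega$ extends to a conformal map of the strip $0<\operatorname{Im}t<\pi$ onto a rectangle of width $\pi$. Integrating from $0$ to $i\pi$ shows that the height is $h$. The real line maps to the bottom side and $J+i\pi$ to the top. The rest of the upper boundary maps to the vertical sides. Define $\xi$ by $\omega(\eta+i\pi)=\xi(\eta)+ih$.

Let $U$ be bounded and harmonic on the strip, continuous up to the boundary, and zero on the real line. Poisson's formula gives
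$$U(t+iy)=\frac1{2\pi}\int\frac{\sin y}{\cosh(t-\eta)+\cos y}\,U(\eta+i\pi)\,d\eta.$$
Dividing by $y$ and letting $y\to0$, the inward normal derivative at $t$ is $\pi^{-1}\int\ell(t-\eta)U(\eta+i\pi)\,d\eta$. For $U=\sin(j\operatorname{Re}\omega)\sinh(j\operatorname{Im}\omega)$, this reads
$$j\omega'(t)\sin j\omega(t)=\frac{\sinh jh}\pi\int_J\ell(t-\eta)\sin j\xi(\eta)\,d\eta,$$
which is (2).

Now exchange the two boundary lines and take $U=\sin(j\operatorname{Re}\omega)\sinh\{j(h-\operatorname{Im}\omega)\}$. For $\eta$ in the interior of $J$, we obtain
$$m_j(\eta):=\int_0^\pi q_\eta(x)\sin jx\,dx=\frac{\pi j\,\xi'(\eta)\sin j\xi(\eta)}{\sinh jh}.$$
Since $|\sin j\xi|\le j\sin\xi$ and $m_1\le1$,
$$|m_j|\le j^2\frac{\sinh h}{\sinh jh}\,m_1\le j^2\rho^{j-1}.$$
Continuity extends this to the endpoints of $J$. ∎

### Proof of Theorem 1

The points $\omega(\alpha(j))$ divide $(0,\pi)$ into $k$ cells. Identify $z\in\mathbb R^k$ with the step function equal to $z_j$ on cell $j$. Then $\phi_z(\eta)=\int q_\eta z$. Write $\hat z_j=\int_0^\pi z(x)\sin jx\,dx$.

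**Part (a).** The $k-1$ equations $\hat z_1=\dots=\hat z_{k-1}=0$ have a nonzero solution. Scale it so that $\|z\|_\infty=z_i=1$ for some $i$. Then $|\hat z_j|\le2$ for all $j$. By Parseval's identity and (3),
$$|\phi_z(\eta)|=\frac2\pi\Big|\sum_{j\ge k}m_j(\eta)\hat z_j\Big|\le\varepsilon_k\qquad(\eta\in J).\tag{4}$$

With $e_j$ the standard basis vectors, let $v=e_{i+1}-e_i$ if $i<k$, and $v=e_1-e_k$ if $i=k$. For $|\lambda|\le\theta_{\min}$, the matrix $\theta_{jy}+\lambda z_jv_y$ is stochastic and defines a law $P_\lambda\in\mathcal M_0$.

The estimand is affine in $\lambda$, with slope $\sum_jp_jz_j\sum_{y>j}v_y$. This equals $p_i$ if $i<k$, and $p_k-\mathbb E\phi_z(\eta(S))$ if $i=k$. In both cases it is at least $p_{\min}-\varepsilon_k$. One entry of $\theta$ has slope $1$.

The control arm does not change. In the treated arm, $\mathbb P(Y=y\mid S,A=1)\ge\theta_{\min}$ changes by $\lambda\phi_z(\eta(S))v_y$. Hence the chi-square divergence of one observation from $P$ is at most $\lambda^2\varepsilon_k^2/\theta_{\min}$, and the Fisher information at $\lambda=0$ is at most $\varepsilon_k^2/\theta_{\min}$. The information bound for regular estimators gives both variance claims.

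By Pinsker's inequality, the $n$-sample total variation distance is at most $|\lambda|b$, where $b=\varepsilon_k\sqrt{n/(2\theta_{\min})}$. So $P(\psi(P_\lambda)\in I_n)\ge1-\delta-|\lambda|b$. Put $\lambda_0=\min\{\theta_{\min},(1-\delta)/b\}$. Then
$$\mathbb E|I_n|=\int P(x\in I_n)\,dx\ge(p_{\min}-\varepsilon_k)_+\int_{-\lambda_0}^{\lambda_0}(1-\delta-|\lambda|b)\,d\lambda\ge(p_{\min}-\varepsilon_k)_+(1-\delta)\lambda_0.$$
This implies the stated bound.

**Part (b).** Choose $\alpha(j)=\omega^{-1}(j\pi/k)$. By (1), $p_{\min}\ge c/k^2$ for any strata.

The vectors $u^{(j)}=\big(\sin\{j(i-\frac12)\pi/k\}\big)_{i\le k}$, for $j=1,\dots,k$, form the discrete sine basis. They are orthogonal, with squared norms at least $k/2$. Integration over the cells gives
$$\hat z_j=\frac2j\sin\Big(\frac{j\pi}{2k}\Big)\langle z,u^{(j)}\rangle.$$
Since $\sin(j\pi/2k)\ge j/k$, expanding $z$ in this basis yields $\|z\|_\infty\le\sum_{j\le k}|\hat z_j|$. By (2), $|\hat z_j|\le L\rho^{-j}\sup_J|\phi_z|/(2\pi)$. Therefore
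$$\|z\|_\infty\le b_k\sup_J|\phi_z|,\qquad b_k=\frac{L\rho^{-k}}{2\pi(1-\rho)}.$$

We pick the strata by the maximal volume principle (Goreinov and Tyrtyshnikov, 2001). Choose $\eta_1,\dots,\eta_k\in J$ to maximize $|\det M|$, where $M_{sj}=\mathbb P(Y(0)=j\mid\eta_s)$. The maximum is positive by Section 3. By Cramer's rule, the probability vector at any $\eta\in J$ is a combination of the rows of $M$ with coefficients in $[-1,1]$. Thus $\|z\|_\infty\le b_k\|Mz\|_1$, and every entry of $M^{-1}$ has absolute value at most $b_k$.

Let $\hat M$ and $\hat R$ be the control and treated frequency matrices. Least squares gives
$$\hat\theta-\theta=\hat M^{-1}(\hat R-\hat M\theta).$$
The rows of $\sqrt n(\hat R-\hat M\theta)$ are asymptotically independent and centered normal. Any sum of entries within one row is $\sqrt n$ times a difference of two means of $[0,1]$-valued variables, each based on about $n/(2k)$ units. Its asymptotic variance is therefore at most $k$.

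It follows that each $\sum_{y\in B}\hat\theta_{jy}$ has asymptotic variance at most $k^2b_k^2$. With $\hat p_j$ the control frequencies, the delta method and the triangle inequality bound the asymptotic standard deviation of $\hat\psi=\sum_j\hat p_j\sum_{y>j}\hat\theta_{jy}$ by $kb_k+1$. ∎

### Two Lemmas for Continuous Outcomes

Let $X_a=\omega(T_a)$. Under $P$, write $g(x,u)$ for the density of $(X_0,X_1)$, $q=\mathbb E\,q_{\eta(S)}$ for the density of $X_0$, and $K(x,u)=g(x,u)/q(x)$ for the transition density.

By Assumption 3 and (1), $g$ is bounded and continuous on $(0,\pi)^2$. Also, for some $c_0>0$ and some integer $r\ge1$,
$$K(x,u)\ge c_0\,w(x)w(u),\qquad w(x)=\sin^{2r}x.\tag{5}$$
Put $D=\int_0^\pi g(x,x)\,dx$. A change of variables shows that $\Lambda=4\pi hD$.

Let $\sigma$ be the $2\pi$-periodic function with $\sigma(s)=(\pi-s)/(2\pi)$ on $(0,2\pi)$. Let $\Phi_N(s)=\sum_{|j|\le N}\{1-|j|/(N+1)\}e^{ijs}$ be the Fejér kernel.

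The first lemma moves probability across the diagonal while barely changing the data.

**Lemma 2.** *Suppose Assumptions 1–3 hold, and fix $0<\tau<1/6$. For all large even $N$ there are functions $\Delta_\pm$ on $(0,\pi)^2$ such that:*

*(i) $\int\Delta_\pm(x,u)\,du=0$ and $K+\Delta_\pm\ge\tau K$;*

*(ii) $|\int q_\eta(x)\Delta_\pm(x,u)\,dx|\le CN^2\rho^Nw(u)$ for all $\eta\in J$, with $C$ independent of $N$;*

*(iii) $\lim_N\ \pm N\iint_{x<u}q(x)\Delta_\pm(x,u)\,du\,dx\ge(1-6\tau)\pi D$.*

*Proof.* Choose a nonnegative trigonometric polynomial $Q$ with mean one and $\int_0^{2\pi}\sigma Q\ge(1-\tau)\pi$. A Fejér kernel of high degree, shifted slightly to the right, will do. Put $R=Q-1\ge-1$.

Choose a continuous function $\chi$ with compact support in $(0,\pi)^2$ such that $0\le\chi\le1-3\tau$ and $\int\chi(x,x)g(x,x)\,dx\ge(1-4\tau)D$. Extend $\chi K/\{w(x)w(u)\}$ by zero to $x\in[-\pi,0]$. Then extend it with period $2\pi$ in $x$ and period $\pi$ in $u$. The result is continuous, so it can be approximated uniformly by a real trigonometric polynomial $B_0$ with these periods.

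Set $B=w(x)w(u)B_0$. By (5), we can choose $B_0$ so that, on $(0,\pi)^2$,
$$|B(x,u)-\chi K|\le\frac{\tau K}{1+\|R\|_\infty},\qquad|B(-x,u)|\le\frac{\tau K}{1+\|R\|_\infty}.$$
Neither $B$ nor $R$ depends on $N$. Define
$$\Delta_+(x,u)=B(x,u)R\{N(u-x)\}-B(-x,u)R\{N(u+x)\}.$$

*Claim (i).* We have $\Delta_+\ge-\chi K-2\tau K\ge-(1-\tau)K$. For even $N>\deg B$, the function $\Delta_+(x,\cdot)$ is a trigonometric polynomial of period $\pi$ with no constant term. Its integral over $(0,\pi)$ is zero.

*Claim (ii).* The function $\Delta_+(\cdot,u)$ is odd, so it is a sine polynomial. It has a bounded number of terms, with coefficients $O(w(u))$ and frequencies between $N-\deg B$ and $O(N)$. Apply (3) to each term.

*Claim (iii).* Let $\tilde R$ be the periodic antiderivative of $R$ with mean zero. Integration by parts gives $-\tilde R(0)=\int_0^{2\pi}\sigma R=\int_0^{2\pi}\sigma Q$. Since $B(\cdot,\pi)=0$, integrating by parts twice in $u$ gives
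$$N\int_x^\pi\Delta_+(x,u)\,du=-B(x,x)\tilde R(0)+B(-x,x)\tilde R(2Nx)+O(1/N),$$
uniformly in $x$. Integrate against $q$. The second term vanishes in the limit by the Riemann–Lebesgue lemma. The first is at least $(1-\tau)\pi(1-5\tau)D$, because $q(x)B(x,x)\ge\{\chi(x,x)-\tau\}g(x,x)$.

For $\Delta_-$, replace $R(s)$ by $R(-s)$. This changes the sign of $\int\sigma R$ and leaves the rest of the argument unchanged. ∎

The second lemma shows that no other perturbation does better.

**Lemma 3.** *Under Assumptions 1–4, as $\kappa\to0$,*
$$\operatorname{diam}\{\psi(P'):P'\in\mathcal M,\ d(P',P)\le\kappa\}\le\frac{(1+o(1))\Lambda}{2\log(1/\kappa)}.$$

*Proof.* All constants below are uniform in $P'$. Let $P'$ have transformation $\alpha'$ and slope $\beta'$. Let $G$ and $G'$ be the distribution functions of $S$ under $P$ and $P'$, so that $\|G-G'\|_\infty\le2\kappa$. Write $\|b\|_{BV}$ for the supremum of $|b|$ plus the total variation of $b$. Integration by parts gives $\int b\,d(G-G')=O(\kappa\|b\|_{BV})$.

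**Step 1: Removing the nuisance parameters.** The function $s\mapsto F\{\alpha'(y)-\beta's\}$ is monotone and bounded, so we can replace $G'$ by $G$ when comparing the control arms. This gives
$$\sup_{s_0,y}\left|\int_{-1/2}^{s_0}\big[F\{\alpha'(y)-\beta's\}-F\{\alpha(y)-Ls\}\big]dG(s)\right|=O(\kappa).\tag{6}$$
Take $y$ with $\alpha(y)=0$. By (6) and integration by parts, the gradient of
$$(a,\beta)\mapsto\int\log(1+e^{a-\beta s})\,dG(s)$$
differs by $O(\kappa)$ between $(\alpha'(y),\beta')$ and $(0,L)$. This function has a positive definite Hessian everywhere. Its gradient is thus injective and, by the inverse function theorem, has a locally Lipschitz inverse. Hence $\beta'=L+O(\kappa)$.

Now take $s_0=1/2$ in (6). For every $y$, the interval between $\omega(\alpha'(y))$ and $\omega(\alpha(y))$ has $q$-probability $O(\kappa)$. By (1), its length is at most some $\zeta=O(\sqrt\kappa)$.

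Keep the definition $X_1=\omega\{\alpha(Y(1))\}$ under $P'$, and put $X_0'=\omega\{\alpha'(Y(0))\}$. Under $P'$, the density of $X_0'$ given $S=s$ is $q_{\beta's}$. Let $K'$ be the conditional law of $X_1$ given $X_0'$. Define $\tilde P$ by drawing $(S,X_0)$ from $P$ and then $X_1$ from $K'(X_0,\cdot)$.

For any measurable $B\subset(0,\pi)^2$ with sections $B_x$, the map $\eta\mapsto\int q_\eta(x)K'(x,B_x)\,dx$ is bounded by one. It has Lipschitz constant at most $\int|\ell'|=1/2$. Therefore, uniformly in $s$ and $B$,
$$P'\{S\le s,(X_0',X_1)\in B\}=\tilde P\{S\le s,(X_0,X_1)\in B\}+O(\kappa).$$
It follows that $d(\tilde P,P)=O(\kappa)$ and
$$\tilde P(X_0<X_1-\zeta)-O(\kappa)\le\psi(P')\le\tilde P(X_0<X_1+\zeta)+O(\kappa).\tag{7}$$

**Step 2: Low frequencies are determined by the data.** Let $a\in C^1[0,\pi]$ with $\|a\|_{C^1}\le1$. Put
$$\Gamma(x)=\tilde{\mathbb E}\{a(X_1)\mid X_0=x\}-\mathbb E\{a(X_1)\mid X_0=x\}.$$
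By (2) and Assumption 1,
$$\hat\Gamma_i:=\int_0^\pi\Gamma(x)\sin ix\,dx=(\tilde{\mathbb E}-\mathbb E)\{b_i(S)a(X_1)\},\qquad b_i(s)=\frac{L\sinh ih}{\pi i}\,\frac{\sin i\xi(Ls)}{\nu(s)}.$$
Since $\xi$ is monotone, Assumption 4 gives $\|b_i\|_{BV}=O(\rho^{-i})$. Integrating by parts in both variables, $|\hat\Gamma_i|=O(\kappa\rho^{-i})$. Also $|\hat\Gamma_i|\le4$. Taking the geometric mean, $|\hat\Gamma_i|\le C(\kappa\rho^{-i})^{1/2}$.

By (3), the $i$th sine coefficient of $q$ is $O(i^2\rho^i)$. Expanding $q(x)\cos jx$ in sines, we obtain, for $j\ge0$,
$$\big|(\tilde{\mathbb E}-\mathbb E)\{\cos(jX_0)a(X_1)\}\big|\le C\sum_{i\ge1}i^2\rho^i(\kappa\rho^{-i-j})^{1/2}\le C'(\kappa\rho^{-j})^{1/2}.\tag{8}$$

**Step 3: Bracketing the indicator.** Vaaler (1985, Theorem 18) gives a real trigonometric polynomial $\sigma_N$ of degree at most $N$ with
$$|\sigma-\sigma_N|\le\frac{\Phi_N}{2N+2}.$$
By continuity, this also holds at $0$ with the convention $\sigma(0)=-1/2$. With that convention, for $x\in(0,\pi)$ and $u\in[0,\pi]$,
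$$\mathbb I(x<u)=u/\pi+\sigma(u-x)+\sigma(u+x).$$
Hence $U_-\le\mathbb I(x<u)\le U_+$, where
$$U_\pm(x,u)=\frac u\pi+\sigma_N(u-x)+\sigma_N(u+x)\pm\frac{\Phi_N(u-x)+\Phi_N(u+x)}{2N+2}.$$

These functions are uniformly bounded and even in $x$. Bernstein's inequality gives $|\partial_uU_\pm|=O(N)$. So $U_\pm=\sum_{j=0}^Na_j^\pm(u)\cos jx$ with $\|a_j^\pm\|_{C^1}=O(N)$.

Apply the brackets in (7) at $u=X_1\pm\zeta$, truncated to $[0,\pi]$. Removing the shift costs $O(N\zeta)$. Then use (8) to pass from $\tilde P$ to $P$. We find that
$$\mathbb EU_-(X_0,X_1)-e\le\psi(P')\le\mathbb EU_+(X_0,X_1)+e,\qquad e=O\big(N^2(\kappa\rho^{-N})^{1/2}\big).$$
Fix $\tau\in(0,1)$ and take $N=\lfloor(1-\tau)\log(1/\kappa)/h\rfloor$. Then $e=O(N^2\kappa^{\tau/2})=o(1/N)$.

Since $g$ is bounded and continuous, the density of $X_1-X_0$ is continuous at $0$, with value $D$. The density of $X_1+X_0$ tends to zero at $0$ and $2\pi$. Fejér's theorem therefore gives
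$$\mathbb E(U_+-U_-)=\frac{\mathbb E\Phi_N(X_1-X_0)+\mathbb E\Phi_N(X_1+X_0)}{N+1}=\frac{2\pi D+o(1)}N.$$
Use $\Lambda=4\pi hD$ and let $\tau\to0$. ∎

### Proof of Theorem 2

**Part (a).** Apply Lemma 2 with even $N\sim(1+\tau)\log n/(2h)$. By (i), the transition densities
$$K+\lambda\Delta_++(1-\lambda)\Delta_-,\qquad0\le\lambda\le1,$$
define laws in $\mathcal M_0$. By (iii), their values of $\psi$ fill an interval of length at least
$$(1-6\tau-o(1))\frac{2\pi D}N=\frac{1-6\tau-o(1)}{1+\tau}\cdot\frac\Lambda{\log n}.$$

By (1) and (5), the density of $X_1$ given $S$ under $P$ is at least a constant times $w(u)$. By (ii), the likelihood ratio of one observation is then $1+O(N^2\rho^N)$, uniformly in $\lambda$ and in the data. The $n$-sample Kullback–Leibler divergence is $O(nN^4\rho^{2N})=o(1)$.

Consequently, an honest interval covers each of these values of $\psi$ with $P$-probability at least $1-\delta-o(1)$, uniformly in $\lambda$. Integrate over the values and let $\tau\to0$.

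**Part (b).** Put $\kappa_n=n^{-1/2}\log n$. The sets defining $d$ form a Vapnik–Chervonenkis class. Hence $d(P_n,P')>\kappa_n$ has $P'$-probability $O(1/n)$, uniformly in $P'$. This proves the coverage claim.

When $d(P_n,P)\le\kappa_n$, every law contributing to $\hat I_n$ is within $2\kappa_n$ of $P$. Otherwise the length is at most one. Since $2\log\{1/(2\kappa_n)\}\sim\log n$, Lemma 3 gives $\mathbb E_P|\hat I_n|\le(1+o(1))\Lambda/\log n$. The reverse inequality follows from part (a), because $\mathcal M_0\subset\mathcal M$ and $\hat I_n$ is eventually honest at every fixed level. ∎

### Proof of Theorem 3

**Part (a).** Take $z$, $i$ and $v$ from the proof of Theorem 1(a). Give stratum $s$ the transition matrix
$$\theta_{jy}+\lambda\{z_j-\phi_z(\eta(s))\}v_y,\qquad|\lambda|\le\tfrac12\min\{\theta_{\min},\gamma/\varepsilon_k\}.$$
This matrix is stochastic because $|\phi_z|\le1$. The observed law is unchanged because $z_{Y(0)}-\phi_z(\eta(S))$ has mean zero given $S$. By (4), the violation is at most $2|\lambda|\varepsilon_k\le\gamma$.

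Whether $i<k$ or $i=k$, the slope of $\psi$ in $\lambda$ is
$$\mathbb E\big[\{1-\phi_z(\eta(S))\}\,\mathbb I(Y(0)=i)\big]\ge p_{\min}(1-\varepsilon_k)_+.$$
Multiplying by the length of the range of $\lambda$ gives the bound.

**Part (b).** For the lower bound, take $\Delta=\Delta_\pm$ from Lemma 2. In strata with linear predictor $\eta$, use
$$K_\eta(x,u)=K(x,u)+\Delta(x,u)-\frac{w(x)}{\int q_\eta w}\int q_\eta(x')\Delta(x',u)\,dx'.$$
The last term integrates to zero in $u$. By (1) and (ii), it is $O(N^2\rho^N)\,w(x)w(u)$. By (i) and (5), $K_\eta$ is therefore a transition density for large $N$. Also $\int q_\eta K_\eta\,dx=\int q_\eta K\,dx$, so the observed law is exactly that of $P$.

Each $K_\eta(x,\cdot)$ is within $O(N^2\rho^N)$ of $(K+\Delta)(x,\cdot)$ in total variation. The violation is thus $O(N^2\rho^N)$, and so is the effect of the last term on $\psi$. For even $N\sim(1+\tau)\log(1/\gamma)/h$, the violation is eventually below $\gamma$. By (iii),
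$$\operatorname{diam}\Psi_\gamma\ge(1-6\tau-o(1))\,2\pi D/N.$$
Letting $\tau\to0$ gives the lower bound.

For the upper bound, take any $P'$ contributing to $\Psi_\gamma$. Replace its conditional law of $Y(1)$ given $(Y(0),S)$ by its conditional law given $Y(0)$ alone. This preserves $\psi$ and produces a law in $\mathcal M$ within distance $\gamma$ of $P$. Lemma 3 completes the proof. ∎
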